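# The Computational Price of Cardinal Metrics in the Empirical GSD-Front

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GSD-front compares classifiers on $s$ data sets under a mixture of cardinal and ordinal quality metrics. Its estimator and its permutation tests rest on a linear program with up to order $s^4$ constraints. We study how far this computation can be improved, for a fixed number of metrics, for the exact unregularized statistic, and in the worst case over samples. There are three questions: (1) Does deleting redundant constraints help? (2) How small can the program become with auxiliary variables? (3) Can a different algorithm avoid it? For (1), we give samples with two metrics on which order $s^4$ constraints are irredundant. For (2), we show that $s^2$ constraints suffice up to logarithmic factors. We then prove, without complexity assumptions, that a program serving all resamples needs $\Omega(s^2)$ constraints once one metric is cardinal. For one cardinal metric and ordinal metrics with boundedly many levels, the optimal size is $\Theta(s^2)$. For (3), we show that with a single cardinal metric, deciding empirical dominance is 3SUM-hard and P-complete.

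## 1 Introduction

Benchmark studies often record metrics of different scales, for instance a *cardinal* accuracy together with *ordinal* runtime classes. *Generalized stochastic dominance (GSD)* compares two classifiers by their expected utility under every utility function compatible with these scales. Jansen, Schollmeyer, Rodemann, Blocher and Augustin [1] call the set of undominated classifiers the *GSD-front* and propose an estimator and permutation tests for it.

Cardinal information enters this method through comparisons of differences. Each comparison involves four observed performance vectors, so a suite of $s$ data sets can generate order $s^4$ linear constraints on the utilities. Two resulting obstacles are named at the end of Section 4.2 of [1].

**The program is large:** Its constraint matrix has to be built and stored. This need not reflect a real difficulty, since auxiliary variables can shrink a linear program drastically. The permutahedron on $s$ elements, for example, has exponentially many facets and a formulation of size $O(s\log s)$ [10].

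**The program has to be solved repeatedly:** Each resample requires a call to a linear programming solver. For purely ordinal metrics, dominance between two samples of equal size is a bipartite matching problem. One might hope for a similar combinatorial treatment of cardinal metrics.

We show that the first obstacle can be reduced from quartic to essentially quadratic size and no further, and that the second contains all of linear programming.

### 1.1 Our contribution

All results concern the exact, unregularized statistic and a fixed number of metrics. Lower bounds are worst-case over samples.

**Pruning and reformulating:** With at least two metrics, one of them cardinal, order $s^4$ constraints can be irredundant (Theorem 1). With auxiliary variables, $s^2$ constraints suffice up to logarithmic factors (Theorem 2).

**A matching lower bound:** Our main result is that one cardinal metric forces $\Omega(s^2)$ constraints in any linear program that serves all resamples of the permutation test (Theorem 3). Variables and coefficients may be chosen freely. The bound is tight up to a constant for one cardinal metric combined with ordinal metrics on a fixed number of levels, which is the setting of both experiments in [1]. Purely ordinal comparisons, in contrast, have programs of nearly linear size.

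**Hardness for arbitrary algorithms:** Under the 3SUM conjecture, empirical dominance with one cardinal metric cannot be decided in time $O(s^{2-\varepsilon})$ (Theorem 4). Moreover, every integer system $Ax=b$, $x\ge0$ can be encoded as one such comparison, with a number of data sets linear in its length (Theorem 5). In both results the two classifiers differ on at most four data sets.

### 1.2 Related work

GSD was applied to classifier comparison in [3]. The program behind [1] comes from [2, Proposition 4] and has one constraint for each comparison of two values or two differences. The method has since been used to evaluate generated text, again with one cardinal and two discrete ordinal metrics [4]. Other recent work gains tractability by relaxing multivariate stochastic dominance [5]. We know of no earlier lower bound on the cost of computing GSD.

Our size bound uses Yannakakis' connection between linear programs and nonnegative factorizations [6], in the form for families of objectives given in [7]. Rectangle covering arguments of this kind give quadratic bounds for neighborly polytopes [8] and nearly maximal bounds for certain low-dimensional polytopes [9]. They do not apply directly here, because the constraints of a GSD program are dictated by the arithmetic of the observed values.

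Several ingredients are borrowed. The graph in the proof of Theorem 2 is the range tree construction [11], used for isotonic regression by Stout [12]. Avoiding additive coincidences with a parabola goes back to Erdős and Turán [13], and encoding vectors in a large base is a standard Freiman isomorphism [14]. Deriving valid inequalities from subadditive functions on a torus is an idea of Gomory and Johnson [15]. Theorem 5 follows the pattern of universality results for two-commodity flow [20] and the local marginal polytope [21].

## 2 Decision-theoretic preliminaries

There are $n$ metrics with values in $[0,1]$. The first $z$ are cardinal and the remaining $m=n-z$ are ordinal. Classifier $C$ has performance vectors $w_1,\dots,w_s$ on $s\ge2$ data sets, and classifier $C'$ has $w_{s+1},\dots,w_{2s}$. We call $\mathbf w=(w_1,\dots,w_{2s})$ the *pooled sample* and put $Z=\{w_1,\dots,w_{2s},\mathbf 0,\mathbf 1\}$.

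Restricted to $Z$, the preference system of [1] consists of the component-wise order $R_1=\{(x,y)\in Z^2:x\ge y\}$ and the relation

$$R_2=\left\{((x,y),(x',y'))\in R_1^2:\ \begin{array}{ll}x_j-y_j\ge x'_j-y'_j&\text{for } j\le z,\\ x_j\ge x'_j\ge y'_j\ge y_j&\text{for } j>z\end{array}\right\}.$$

**Definition 1.** The **utility polytope** $U(Z)$ consists of all $u:Z\to\mathbb R$ with $u(\mathbf 0)=0$ and $u(\mathbf 1)=1$ such that

i) $u(x)\ge u(y)$ for all $(x,y)\in R_1$, and

ii) $u(x)-u(y)\ge u(x')-u(y')$ for all $((x,y),(x',y'))\in R_2$.

**Definition 2.** A **resample** is a set $I\subseteq\{1,\dots,2s\}$ of size $s$. Its statistic is

$$d_I=\min_{u\in U(Z)}D_I(u),\qquad D_I(u)=\frac1s\Big(\sum_{i\in I}u(w_i)-\sum_{i\notin I}u(w_i)\Big).$$

We write $d_s(C,C')$ for the statistic of $\{1,\dots,s\}$ and $d_s(C',C)$ for that of its complement. We say that $C$ **empirically dominates** $C'$ if $d_s(C,C')\ge0$. The classifier $C'$ lies outside the **empirical GSD-front** of $\{C,C'\}$ if, in addition, $d_s(C',C)<0$.

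**Remark 1.** These are the statistics of [1, Appendix A.2] with regularization parameter $\delta=0$, the value used in its experiments, and the front is the one with tolerance zero. In [1], the infimum runs over utilities that are strict on the strict parts of $R_1$ and $R_2$. The coordinate mean is such a utility, and so is its mixture, with positive weight, with any $u\in U(Z)$. Hence that infimum equals our minimum.

The permutation test compares the values $d_I$ over one feasible region with changing objectives. The robustified $p$-values of [1] are functions of the same values. The next definition covers any linear program used in this way.

**Definition 3.** A **GSD-program** for $\mathbf w$ consists of a polyhedron $Q=\{y:Gy\ge g,\ Ey=f\}$ in a space of any finite dimension and an affine function $\lambda_I$ for each resample $I$, such that

i) for every $u\in U(Z)$ there is $y_u\in Q$ with $\lambda_I(y_u)=D_I(u)$ for all $I$, and

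ii) $\min_{y\in Q}\lambda_I(y)=d_I$ for all $I$.

Its **size** is the number of rows of $G$.

Every polyhedron that projects onto $U(Z)$ gives a GSD-program. The definition charges nothing for variables, equations, large coefficients, or the time needed to find the program.

## 3 Linear programs for classifier comparison

### 3.1 From quartic to quadratic size

Many constraints in Definition 1 follow from others, so a natural first step is to delete these. This does not improve the worst-case order. All proofs are in Appendix B.

**Theorem 1.** *Let $z\ge1$ and $n\ge2$. For every $s\ge2$ there is a pooled sample for which $U(Z)$ has at least $\lfloor s/2\rfloor^4$ facets.*

For $z=1$, the example uses an ordinal metric whose number of levels grows with $s$. Auxiliary variables remove the quartic behavior in every case.

**Theorem 2.** *Fix $n$, and suppose that each ordinal metric takes at most $L\ge2$ values on $Z$. Then $U(Z)$ is the projection of a polyhedron whose number of variables and constraints is*

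$$O\big(s^2(\log s)^{z-1}(\log L)^{2m}\big)\ \text{ if } z\ge1,\qquad O\big(s(\log L)^{n-1}\big)\ \text{ if } z=0.$$

*Each constraint involves at most three variables.*

The construction is explicit and only requires sorting. It leaves every $d_I$, and hence every test decision, unchanged.

### 3.2 Quadratic size is necessary

The program of Theorem 2 still handles all differences of observed values, although a utility function has only $O(s)$ degrees of freedom. No reformulation avoids this cost.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $n\ge z\ge1$ and $s\ge6$, there is a pooled sample for which every GSD-program has size at least $cs^2$. Its cardinal values are rationals with $O(\log s)$ bits, and its ordinal metrics are constant.*

The proof has two parts. First, we place $6N$ values on four parabolas. By the identity $2a^2+2b^2=(a+b)^2+(a-b)^2$, the utility polytope then looks, near one of its points, like the cone

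$$h_1(a)+h_2(b)\ge h_3(a+b)+h_4(a-b),\qquad 1\le a,b\le N.$$

Second, for each of these $N^2$ inequalities we build a random element of the cone that satisfies it strictly. Some constraint of the program must account for this slack. A Fourier argument shows that, in expectation, one constraint can do so for only a bounded number of the inequalities.

Since $L\le 2s+2$ is always admissible, Theorems 2 and 3 give the following.

**Corollary 1.** *Fix $n$. The worst-case size of a smallest GSD-program is $s^{2+o(1)}$ if $z\ge1$, and at most $s^{1+o(1)}$ if $z=0$. If $z=1$ and the ordinal metrics have a fixed number of levels, it is $\Theta(s^2)$.*

## 4 Deciding empirical dominance

Theorem 3 concerns one program for all resamples. We now consider a single comparison and allow any algorithm.

In the 3SUM problem [16], one is given three sets $A_1,A_2,A_3$ of $N$ nonnegative integers of size $O(N^4)$. The question is whether $a_1+a_2=a_3$ for some $a_i\in A_i$. The *3SUM conjecture* (see [17]) states that no randomized word-RAM algorithm solves this in time $O(N^{2-\varepsilon})$ for any $\varepsilon>0$.

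**Theorem 4.** *Fix $n\ge z\ge1$ and $\varepsilon>0$, and assume the 3SUM conjecture. Then no algorithm decides in time $O(s^{2-\varepsilon})$ whether $C$ empirically dominates $C'$, or whether $C'$ lies in the empirical GSD-front of $\{C,C'\}$. This holds even if all values are rationals with $O(\log s)$ bits and the classifiers differ on at most four data sets.*

For an integer matrix $A$ and an integer vector $b$, let $\langle A,b\rangle$ be the number of rows and columns of $A$ plus the sum of $\lceil\log_2(1+|a|)\rceil$ over all entries $a$ of $A$ and $b$.

**Theorem 5.** *Fix $n\ge z\ge1$. A logarithmic-space algorithm maps $(A,b)$ to the performances of two classifiers on $s=O(\langle A,b\rangle)$ data sets such that*

$$C\text{ empirically dominates }C'\iff Ax=b,\ x\ge0\text{ has a real solution}.$$

*The values are rationals with $O(\langle A,b\rangle^2)$ bits, and the classifiers differ on at most four data sets. For rational inputs, empirical dominance and membership in the empirical GSD-front of two classifiers are both P-complete.*

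**Remark 2.** In these examples, almost the whole instance is encoded in data sets on which the classifiers tie. Such data sets cancel from the objective, but their values still determine which utilities are admissible. The difficulty thus comes from restricting the preference system to the observed values. On the whole interval $[0,1]$, a single cardinal metric admits only affine utilities, and dominance is a comparison of means.

## 5 Concluding remarks

**Summary:** For a fixed number of metrics, the program behind the GSD-front can be reduced from quartic to essentially quadratic size without changing its output. One cardinal metric already rules out any further polynomial improvement in the worst case. It also makes a single exact comparison 3SUM-hard and P-complete.

**Limitations and future research:** 1.) *Exactness:* Our examples are specially designed and have small margins. They do not exclude faster methods for typical samples, for regularized statistics, or for approximations at the level of the sampling error. 2.) *Logarithmic factors:* With several cardinal metrics, or with ordinal metrics on unboundedly many levels, a polylogarithmic gap remains between Theorems 2 and 3. 3.) *Constants:* The constant in Theorem 3 comes from a compactness argument, so the theorem gives no numerical bound for a particular suite.

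## Appendix A: Mathematical background

For a quadruple $\mathbf x=(x_1,x_2,x_3,x_4)$, with repetitions allowed, and a function $h$, put

$$\Delta_{\mathbf x}h=h(x_1)+h(x_2)-h(x_3)-h(x_4).$$

We call $\{x_1,x_2\}$ and $\{x_3,x_4\}$, taken as multisets, the *sides* of $\mathbf x$. A quadruple with equal sides is *trivial*.

### A.1 One cardinal metric

**Lemma 1.** *Let $n=z=1$. A function $u$ with $u(0)=0$ and $u(1)=1$ lies in $U(Z)$ if and only if $\Delta_{\mathbf x}u\ge0$ for all $\mathbf x\in Z^4$ with $x_1+x_2\ge x_3+x_4$.*

**Proof.** Every inequality in Definition 1 has this form. Conversely, let $x_1+x_2\ge x_3+x_4$. We may assume $x_1\ge x_2$ and $x_3\ge x_4$, so that $x_1\ge x_4$. If $x_3\ge x_2$, then $((x_1,x_4),(x_3,x_2))\in R_2$. Otherwise both $(x_1,x_4)$ and $(x_2,x_3)$ lie in $R_1$. In either case $\Delta_{\mathbf x}u\ge0$ on $U(Z)$. $\square$

For $n\ge z\ge1$, we *lift* a one-metric sample by replacing each value $x$ with $(x,\dots,x,0,\dots,0)$, where $x$ is repeated $z$ times.

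**Lemma 2.** *Every utility of a one-metric sample gives a utility of the lifted sample with the same values $D_I$. Lifting preserves whether $d_I\ge0$. If $d_I=0$ before lifting, then also afterwards.*

**Proof.** Projection onto the first coordinate maps the lifted relations into the original ones. Composing a utility with this projection proves the first claim. Conversely, a lifted utility satisfies all the original inequalities on the copy of $Z$ and vanishes at $0$. Its restriction to that copy is therefore a nonnegative multiple of an element of $U(Z)$. The other claims follow. $\square$

### A.2 Samples with a prescribed local structure

Fix the *heights*

$$(q_0,\dots,q_5)=(0,1,12,4,9,25).$$

Direct inspection shows that the sums $q_i+q_j$ with $i\le j$ are distinct, except that $q_1+q_2=q_3+q_4$. Suppose points are divided into blocks $0,\dots,5$, and points in block $i$ have height $q_i$. A quadruple whose sides have equal total height is then of one of two kinds:

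- It is *balanced* if both sides use the same blocks.
- It is *mixed* if one side uses blocks $1,2$ and the other uses blocks $3,4$.

**Definition 4.** A **blueprint** consists of finite sets $V_0,\dots,V_5\subset\mathbb Z^k$ with $0\in V_0\subset\mathbb Z_{\ge0}^k$ and $V_5=\{0\}$, together with a function $r:V\to\mathbb Z$ on $V=\{(i,v):v\in V_i\}$. We require $r$ to vanish at $\bot=(0,0)$ and $\top=(5,0)$.

A quadruple in $V$ is **tied** if its sides have equal sums of heights and equal sums of vectors. The **cone** of the blueprint is

$$K=\{h\in\mathbb R^V:\ h(\bot)=h(\top)=0,\ \ \Delta_{\mathbf x}h\ge0\text{ for all tied }\mathbf x\text{ with }\Delta_{\mathbf x}r\ge0\}.$$

If a tied quadruple has $\Delta_{\mathbf x}r=0$, exchanging its sides shows that $\Delta_{\mathbf x}h=0$ on $K$.

Choose an integer $B\ge2$ larger than four times the modulus of every vector entry, and an integer $\rho\ge\max(1,\|r\|_\infty)$. Put $M=25B^k$ and

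$$P(i,v)=q_iB^k+\sum_{j=1}^kv_jB^{j-1},\qquad p=\frac PM,\qquad \iota=p+\frac{r}{5\rho M}.$$

The values of $\iota$ are rationals with $O(k\log B+\log\rho)$ bits.

**Lemma 3.** *The map $\iota$ is injective, takes values in $[0,1]$, and sends $\bot,\top$ to $0,1$. Identify $V$ with $Z=\iota(V)$, regarded as values of one cardinal metric. Then*

i) *$U(Z)\subseteq p+K$, and*

ii) *for each $h\in K$ we have $p+\epsilon h\in U(Z)$ for all sufficiently small $\epsilon>0$.*

**Proof.** In each coordinate, the vector sums of the two sides of a quadruple differ by less than $B$. Reducing successively modulo $B$ shows that $\Delta_{\mathbf x}P=0$ exactly when $\mathbf x$ is tied. Applied to $(x,y,y,y)$, this shows that $P$ is injective.

Apart from $P(\bot)=0$ and $P(\top)=M$, all values of $P$ are integers in $[1,M-1]$. Since $|M\iota-P|\le1/5$, the first assertions follow.

We also have $|\Delta_{\mathbf x}(M\iota-P)|<1$. Hence $\Delta_{\mathbf x}\iota\ge0$ if and only if either $\Delta_{\mathbf x}P\ge1$, or $\mathbf x$ is tied and $\Delta_{\mathbf x}r\ge0$. By Lemma 1, these quadruples describe $U(Z)$. Those of the second kind say precisely that $u-p\in K$. Those of the first kind are satisfied whenever $\|u-p\|_\infty\le1/(4M)$. $\square$

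**Lemma 4.** *Let $x_1,\dots,x_4$ and $y_1,\dots,y_4$ be two lists in $V$ with equal sums of heights and equal sums of vectors. Put $t(h)=\sum_j(h(x_j)-h(y_j))$ and assume $t(r)>0$. Then there are performances of $C$ and $C'$ on $|V|+4$ data sets, with values in $\iota(V)$ and differing on at most four data sets, for which the following are equivalent:*

i) *$t\ge0$ on $K$;*

ii) *$C$ empirically dominates $C'$;*

iii) *$C'$ lies outside the empirical GSD-front of $\{C,C'\}$.*

**Proof.** For each $x\in V$, take a data set on which both classifiers score $\iota(x)$. For $j=1,\dots,4$, add one on which $C$ scores $\iota(x_j)$ and $C'$ scores $\iota(y_j)$. Then $s\,d_s(C,C')=\min_{U(Z)}t$.

The assumption on the sums gives $t(p)=0$, so i) and ii) are equivalent by Lemma 3. Finally, $\iota\in U(Z)$ and $t(\iota)>0$, so $d_s(C',C)<0$. Thus ii) and iii) are equivalent. $\square$

### A.3 A function whose zeros are hard to avoid

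Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|t\|$ be the distance from $t$ to the nearest integer. For $\alpha\in\mathbb T^3$, write $\operatorname{med}\alpha$ and $\max\alpha$ for the median and the maximum of $\|\alpha_1\|,\|\alpha_2\|,\|\alpha_3\|$. Define

$$F(\alpha,\beta)=\mathbb 1\{\operatorname{med}\alpha>\tfrac1{10}\}+\mathbb 1\{\max\beta>\tfrac1{10}\}-\mathbb 1\{\operatorname{med}(\alpha+\beta)>\tfrac15\}.$$

Since $\operatorname{med}(\alpha+\beta)\le\operatorname{med}\alpha+\max\beta$, we have $F\ge0$. The same inequality shows that $F=0$ on the open set $\mathcal O$ where at least two of the conditions

$$\operatorname{med}\alpha<\tfrac1{10},\qquad\max\beta<\tfrac1{10},\qquad\operatorname{med}(\alpha+\beta)>\tfrac15$$

hold. For $o=(\frac12,\frac12,\frac12)$ we have $F(o,o)=2$.

An integer vector is *primitive* if its entries have greatest common divisor one. For primitive $\eta\in\mathbb Z^3$, let $H_\eta=\{\kappa\in\mathbb T^3:\eta\cdot\kappa=0\}$. With $\chi(t)=e^{2\pi it}$, the character $\kappa\mapsto\chi(\xi\cdot\kappa)$ is trivial on $H_\eta$ exactly when $\xi\in\mathbb Z\eta$.

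For primitive $v\in\mathbb Z^2$ and $\eta\in\mathbb Z^3$, define the following averages with respect to Haar probability measures:

$$\mathsf A_v\psi=\int_{\mathbb T^3}\psi(o+v_1\varphi,\,o+v_2\varphi)\,d\varphi,\qquad \mathsf B_\eta\psi(\alpha,\beta)=\iint_{H_\eta\times H_\eta}\psi(\alpha+\kappa,\beta+\kappa')\,d\kappa\,d\kappa'.$$

The character $\chi(\xi\cdot\alpha+\zeta\cdot\beta)$ is annihilated by $\mathsf A_v$ unless $v_1\xi+v_2\zeta=0$. It is fixed by $\mathsf B_\eta$ if $\xi,\zeta\in\mathbb Z\eta$, and annihilated otherwise.

**Lemma 5.** *There is a real trigonometric polynomial $\psi$ on $\mathbb T^3\times\mathbb T^3$ such that $\psi\le0$ outside $\mathcal O$, $\mathsf A_v\psi\ge1$ for all primitive $v$, and $\mathsf B_\eta\psi\ge1$ everywhere for all primitive $\eta$.*

**Proof.** Let $\psi_0$ be the distance to the complement of $\mathcal O$. It is continuous and nonnegative, and it is positive exactly on $\mathcal O$.

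*Step 1: $\mathsf A_v\psi_0>0$.* It suffices to find one $\varphi$ with $(\alpha,\beta)=(o+v_1\varphi,o+v_2\varphi)\in\mathcal O$. If $v_2=0$, take $\varphi=o$. This gives $\alpha=0$ and $\alpha+\beta=o$.

Otherwise take $\varphi=(t,t,t)$ with $v_2t=\frac12$ in $\mathbb T$, so that $\beta=0$. If $|v_2|=1$, then $\alpha\in\{0,o\}$, and both cases give a point of $\mathcal O$. If $|v_2|\ge2$, then by primitivity $\frac12+v_1t$ runs through $|v_2|$ equally spaced points as $t$ runs through its possible values. One of these has $\|\frac12+v_1t\|\ge\frac14>\frac15$, which gives a point of $\mathcal O$.

*Step 2: $\mathsf B_\eta\psi_0$ has a positive minimum.* Fix $(\alpha,\beta)$ and an index $j$ with $\eta_j\ne0$. By changing only the $j$th coordinate of $0$, we obtain a point $\alpha'$ with $\eta\cdot\alpha'=\eta\cdot\alpha$. By changing only the $j$th coordinate of $o$, we obtain a point $\gamma'$ with $\eta\cdot\gamma'=\eta\cdot(\alpha+\beta)$.

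Then $\operatorname{med}\alpha'=0$ and $\operatorname{med}\gamma'=\frac12$. So $(\alpha',\gamma'-\alpha')$ lies both in $\mathcal O$ and in $(\alpha,\beta)+H_\eta\times H_\eta$. Hence the continuous function $\mathsf B_\eta\psi_0$ is positive everywhere on a compact space.

*Step 3: a uniform bound.* Let $m_0>0$ be the mean of $\psi_0$. Choose a real trigonometric polynomial $\psi_1$ with $\|\psi_1-\psi_0\|_\infty\le m_0/4$. A nonconstant character survives $\mathsf A_v$ for at most two primitive $v$, and survives $\mathsf B_\eta$ for at most two primitive $\eta$.

So, with finitely many exceptions, these averages of $\psi_1$ equal its mean, and the corresponding averages of $\psi_0$ are at least $m_0/2$. Steps 1 and 2 cover the exceptions. Thus all the averages of $\psi_0$ are bounded below by some $c_0>0$.

Finally, choose a real trigonometric polynomial $\psi_2$ with $\|\psi_2-\psi_0\|_\infty\le c_0/3$. Then $\psi=3\psi_2/c_0-1$ has the required properties. $\square$

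For $e=(a,b)$ and $e'=(a',b')$ in $\mathbb Z^2$ and $\theta\in\mathbb T^3$, put

$$X_{e,\theta}(e')=\big(o+(a'-a)\theta,\ o+(b'-b)\theta\big).$$

**Lemma 6.** *Let $\theta$ be uniform on $\mathbb T^3$. There is an absolute constant $C_0$ such that every finite $R\subset\mathbb Z^2$ satisfies*

$$\sum_{e\in R}\mathbb P\big(F(X_{e,\theta}(e'))>0\text{ for all }e'\in R\big)\le C_0.$$

**Proof.** Assume $R\neq\emptyset$ and call the displayed event $\mathcal E_e$. Write the polynomial of Lemma 5 as

$$\psi(\alpha,\beta)=\sum_{(\xi,\zeta)\in S}c_{\xi\zeta}\,\chi(\xi\cdot\alpha+\zeta\cdot\beta).$$

Put $J=|S|$, $\Gamma=\sum|c_{\xi\zeta}|$ and $C_0=J^2\Gamma^4$. Since $F$ vanishes on $\mathcal O$, on the event $\mathcal E_e$ we have

$$\psi(X_{e,\theta}(e'))\le0\qquad\text{for all }e'\in R.\tag{1}$$

*Step 1: covering $R$ by lines.* By a *line* we mean a nonempty intersection of $R$ with an affine line of rational direction. There are finitely many. Linear programming duality gives nonnegative weights $\mu_e$ on points and $\nu_\ell$ on lines, with a common total $\tau\ge1$, such that

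$$\sum_{e\in\ell}\mu_e\le1\ \text{ for every line }\ell,\qquad\sum_{\ell\ni e}\nu_\ell\ge1\ \text{ for every }e\in R.$$

We will show that

$$\mathbb P(\mathcal E_e)\le\frac{C_0}{|\ell|\,\tau}\qquad\text{whenever }e\in\ell.\tag{2}$$

This proves the lemma, because

$$\sum_e\mathbb P(\mathcal E_e)\le\sum_\ell\nu_\ell\sum_{e\in\ell}\mathbb P(\mathcal E_e)\le\sum_\ell\nu_\ell\,\frac{C_0}\tau=C_0.$$

To prove (2), translate $R$ so that $e=0$. Write $\ell=\{tv:t\in T\}$ with $v$ primitive and $T\subset\mathbb Z$.

*Step 2: the factor $1/|\ell|$.* Sum (1) over $e'\in\ell$ and expand $\psi$. The terms with $v_1\xi+v_2\zeta=0$ contribute $|\ell|\,\mathsf A_v\psi\ge|\ell|$. So on $\mathcal E_e$, the remaining terms add up to at most $-|\ell|$. Hence, for one of the at most $J$ nonzero vectors $\omega=v_1\xi+v_2\zeta$, the event

$$\mathcal G_\omega=\Big\{\Big|\sum_{t\in T}\chi(t\,\omega\cdot\theta)\Big|\ge\frac{|\ell|}\Gamma\Big\}$$

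occurs. As $\omega\cdot\theta$ is uniform on $\mathbb T$, the sum has mean square $|\ell|$. Markov's inequality gives

$$\mathbb P(\mathcal G_\omega)\le\Gamma^2/|\ell|.\tag{3}$$

*Step 3: the factor $1/\tau$.* Fix such an $\omega$, and write it as an integer multiple of a primitive vector $\eta$. The event $\mathcal G_\omega$ is invariant under translating $\theta$ by elements of $H_\eta$. Therefore

$$\mathbb E\big[\mathbb 1_{\mathcal G_\omega}\,\chi(\omega'\cdot\theta)\big]=0\qquad\text{for all }\omega'\in\mathbb Z^3\setminus\mathbb Z\eta.\tag{4}$$

Now sum (1) over $R$ with the weights $\mu$. The terms with $\xi,\zeta\in\mathbb Z\eta$ contribute $\sum_{e'}\mu_{e'}\,\mathsf B_\eta\psi(X_{e,\theta}(e'))\ge\tau$. So on $\mathcal E_e$ there is a pair $(\xi,\zeta)\in S$, not both in $\mathbb Z\eta$, for which

$$Y_{\xi\zeta}=\sum_{(a,b)\in R}\mu_{(a,b)}\,\chi\big((a\xi+b\zeta)\cdot\theta\big)$$

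has modulus at least $\tau/\Gamma$.

Fix any pair $(\xi,\zeta)\in S$, not both in $\mathbb Z\eta$, and expand $\mathbb E[\mathbb 1_{\mathcal G_\omega}|Y_{\xi\zeta}|^2]$ as a double sum over $R$. By (4), two points contribute only if their difference lies in

$$\{(a,b)\in\mathbb R^2:\ a\xi+b\zeta\in\mathbb R\eta\}.$$

Since $\mathbb R\eta\cap\mathbb Z^3=\mathbb Z\eta$, this is a proper rational subspace of $\mathbb R^2$. The partners of any given point therefore lie on one line and have total weight at most one. Thus

$$\mathbb E\big[\mathbb 1_{\mathcal G_\omega}|Y_{\xi\zeta}|^2\big]\le\tau\,\mathbb P(\mathcal G_\omega).$$

Markov's inequality and a union bound over $(\xi,\zeta)$ give

$$\mathbb P(\mathcal E_e\cap\mathcal G_\omega)\le\frac{J\Gamma^2}{\tau}\,\mathbb P(\mathcal G_\omega).$$

Inserting (3) and summing over $\omega$ proves (2). $\square$

## Appendix B: Proofs

### B.1 Proof of Theorem 1

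Let $N=\lfloor s/2\rfloor$ and $\gamma=1/1000$. We use blocks $1,\dots,4$ of $N$ points each, and let $\mathbf 0$ and $\mathbf 1$ form blocks $0$ and $5$. Give the $4N$ points distinct offsets $t_x\in\{\gamma3^{-2},\gamma3^{-3},\dots\}$, and put $t_{\mathbf 0}=t_{\mathbf 1}=0$.

A point $x$ of block $i\in\{1,\dots,4\}$ is defined in three steps.

1. Set every cardinal coordinate to $q_i/25+\gamma\,\mathbb 1\{i=1\}$.
2. Set every ordinal coordinate to $0.4$, $0.8$, $0.6$ or $0.2$ for $i=1,2,3,4$, respectively.
3. Add $t_x$ to the first coordinate and subtract it from the second.

Distinct points of one block are incomparable. Fill any remaining places of the pooled sample with $\mathbf 0$.

Whenever $x^i$ lies in block $i$ for $i=1,\dots,4$, we have $((x^2,x^4),(x^3,x^1))\in R_2$. So Definition 1 contains the $N^4$ inequalities

$$u(x^1)+u(x^2)\ge u(x^3)+u(x^4).\tag{5}$$

Let $p$ equal $q_i/25$ on block $i$. We claim that every other inequality of Definition 1 either reads $0\ge0$ or holds strictly at $p$.

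The first coordinate of each point $x$ lies in $[p(x),p(x)+2\gamma]$. If $(x,y)\in R_1$ and $x\ne y$, the points lie in different blocks, so $p(x)>p(y)$.

For $((x,y),(x',y'))\in R_2$, the first coordinate similarly gives $p(x)+p(y')\ge p(x')+p(y)$. Suppose equality holds. Then $(x,y',x',y)$ is mixed or balanced, and there are three cases.

- *It is mixed.* The shift by $\gamma$ forces $x,y'$ to be the side in blocks $1,2$. The inequality is one of (5).
- *It is balanced, and $x,y$ share a block.* Then $x',y'$ share a block too. Incomparability gives $x=y$ and $x'=y'$.
- *It is balanced, and $x,y$ lie in different blocks.* Then $x,x'$ share a block, and so do $y,y'$. The first coordinate gives $t_x+t_{y'}\ge t_{x'}+t_y$. The second gives the reverse inequality, whether it is cardinal or ordinal. By uniqueness of base-three expansions, $\{t_x,t_{y'}\}=\{t_{x'},t_y\}$ as multisets. Only $\mathbf 0$ and $\mathbf 1$ share an offset, and their blocks are singletons. Hence $x=x'$ and $y=y'$.

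This proves the claim. Now fix $x^1,\dots,x^4$. Increase $p$ slightly on all other points of blocks $1,2$, and decrease it slightly on all other points of blocks $3,4$. The result lies in $U(Z)$, and the chosen instance of (5) is the only nontrivial inequality that is tight there. So the $N^4$ instances define distinct facets. $\square$

### B.2 Proof of Theorem 2

Let $W$ be a finite set with a map $\phi:W\to\mathbb R^k$ whose $j$th coordinate takes at most $L_j$ values. We first construct a directed graph on a superset of $W$ in which $x\in W$ reaches $y\in W$ exactly when $\phi(x)\ge\phi(y)$.

For $j\ge2$, replace the values of $\phi_j$ by their ranks, written as binary strings of length $\lceil\log_2L_j\rceil$. For such a string $a$, let $\operatorname{up}(a)$ consist of $a$ and all prefixes of $a$ that are followed by $1$. Let $\operatorname{down}(a)$ consist of $a$ and all prefixes followed by $0$. The empty prefix is allowed. Considering the longest common prefix shows that

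$$a\ge b\iff\operatorname{up}(a)\cap\operatorname{down}(b)\ne\emptyset.$$

For a tuple of strings $\sigma=(\sigma_2,\dots,\sigma_k)$, let $W_\sigma^+$ be the set of $x\in W$ with $\sigma_j\in\operatorname{up}(\phi_j(x))$ for all $j\geq 2$. Define $W_\sigma^-$ in the same way using $\operatorname{down}$.

Create a vertex $(\sigma,t)$ for each $t\in\phi_1(W_\sigma^+\cup W_\sigma^-)$, and join these vertices in a directed path in decreasing order of $t$. Add the edges $x\to(\sigma,\phi_1(x))$ for $x\in W_\sigma^+$ and $(\sigma,\phi_1(y))\to y$ for $y\in W_\sigma^-$.

A path from $x$ to $y$ whose inner vertices are all new exists exactly when $\phi(x)\ge\phi(y)$. By transitivity, the graph has the required reachability relation. It has at most

$$4|W|\prod_{j=2}^k\big(1+\lceil\log_2L_j\rceil\big)$$

edges, and no more new vertices than that.

A function $g:W\to\mathbb R$ satisfies $g(x)\ge g(y)$ whenever $\phi(x)\ge\phi(y)$ if and only if it extends to a function on all vertices that is nonincreasing along edges. To obtain the extension, give each new vertex the largest value of $g$ that it can reach, or $\min g$ if it reaches no point of $W$.

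For $z\ge1$, apply this with $W=R_1$, $g(x,y)=u(x)-u(y)$ and

$$\phi(x,y)=\big((x_j-y_j)_{j\le z},\ (x_j)_{j>z},\ (-y_j)_{j>z}\big).$$

The order induced by $\phi$ is exactly $R_2$. Introduce one variable per new vertex and one inequality per edge, and keep the normalization and the $O(s^2)$ constraints from $R_1$. Here $|W|=O(s^2)$, each cardinal coordinate takes $O(s^2)$ values, and each of the other $2m$ coordinates takes at most $L$ values. This gives the first bound. Every edge has at most one endpoint in $W$, so every inequality involves at most three variables.

For $z=0$, each constraint from $R_2$ is a sum of two constraints from $R_1$. It then suffices to take $W=Z$, $\phi(x)=x$ and $g=u$. $\square$

### B.3 Proof of Theorem 3

*Step 1: the blueprint.* Let $N=\lfloor s/6\rfloor$, $V_0=V_5=\{0\}$, and

$$\begin{aligned}V_1&=\{(2a,0,2a^2):1\le a\le N\},&V_2&=\{(0,2b,2b^2):1\le b\le N\},\\V_3&=\{(c,c,c^2):2\le c\le2N\},&V_4&=\{(d,-d,d^2):|d|<N\},\end{aligned}$$

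with integer parameters. Then $|V|=6N$. Let $r$ be the indicator function of block $1$. For $h\in\mathbb R^V$, write $h_i$ for its restriction to block $i$, viewed as a function of the parameter.

Every balanced tied quadruple is trivial. This is immediate if block $0$ or $5$ is involved. If each side uses two different blocks among $1,\dots,4$, it follows from the pairwise linear independence of $(2,0),(0,2),(1,1),(1,-1)$. If all four points lie in one block, the two pairs of parameters have equal sums and equal sums of squares, so they coincide.

A mixed quadruple is tied exactly when $c=a+b$ and $d=a-b$. The first two coordinates force these equations, and the third then agrees by the parallelogram identity. Therefore $K$ is defined by $h(\bot)=h(\top)=0$ and

$$\Delta_e h:=h_1(a)+h_2(b)-h_3(a+b)-h_4(a-b)\ge0\qquad\text{for }e=(a,b)\in\{1,\dots,N\}^2.$$

*Step 2: the resamples.* Let the pooled sample contain each value of $\iota(V)$ twice, together with $s-6N$ further pairs of zeros. For $e=(a,b)$, define $I(e)$ as follows. It contains both copies of the two points with a plus sign in $\Delta_e$, no copy of the two points with a minus sign, and one member of every other pair. Then $|I(e)|=s$ and

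$$D_{I(e)}(u)=\tfrac2s\,\Delta_eu.$$

Since $\Delta_ep=0$, Lemma 3 gives $d_{I(e)}=0$. For $n>1$ we lift the sample. By Lemma 2, the statistics $d_{I(e)}$ remain zero, and the utilities constructed next remain available.

*Step 3: the utilities.* Fix $e\in\{1,\dots,N\}^2$ and $\theta\in\mathbb T^3$. As functions of $e'=(a',b')$, the three indicators in $F(X_{e,\theta}(e'))$ depend only on $a'$, on $b'$, and on $a'+b'$, respectively. Take them as $h_1,h_2,h_3$, and let $h$ vanish elsewhere. Then

$$\Delta_{e'}h=F(X_{e,\theta}(e'))\ge0,$$

so $h\in K$. By Lemma 3, $u_{e,\theta}=p+\epsilon h$ is a utility for some $\epsilon>0$, and

$$D_{I(e')}(u_{e,\theta})>0\iff F(X_{e,\theta}(e'))>0.\tag{6}$$

*Step 4: counting constraints.* Consider a GSD-program of size $\kappa$. Each $\lambda_{I(e')}$ has minimum zero on $Q$. Linear programming duality therefore gives numbers $\pi_{e'j}\ge0$ with

$$\lambda_{I(e')}(y)=\sum_{j=1}^{\kappa}\pi_{e'j}\,(Gy-g)_j\qquad\text{for all }y\in Q.$$

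Put $\sigma_j(u)=(Gy_u-g)_j\ge0$ and $S_j=\{e':\pi_{e'j}>0\}$. Then

$$D_{I(e')}(u)=\sum_{j=1}^{\kappa}\pi_{e'j}\,\sigma_j(u).\tag{7}$$

Fix $e$ and $\theta$. Since $F(X_{e,\theta}(e))=F(o,o)=2$, equations (6) and (7) give an index $j$ with $e\in S_j$ and $\sigma_j(u_{e,\theta})>0$. For this $j$, the same equations show that $F(X_{e,\theta}(e'))>0$ for every $e'\in S_j$. Thus, for all $e$ and $\theta$,

$$1\le\sum_{j:\,e\in S_j}\mathbb 1\big\{F(X_{e,\theta}(e'))>0\text{ for all }e'\in S_j\big\}.$$

Integrate over $\theta$, sum over $e$, and apply Lemma 6 to each $S_j$. This yields $N^2\le C_0\kappa$. Since $N\ge s/12$, the theorem holds with $c=1/(144C_0)$.

Finally, the blueprint has $k=3$ and allows $B=O(N^2)$ and $\rho=1$. So all values have $O(\log s)$ bits. $\square$

### B.4 Proof of Theorem 4

By Lemma 2 we may assume $n=z=1$. Given a 3SUM instance, take $k=1$, $V_i=A_i$ for $i=1,2,3$, and $V_4=V_5=\{0\}$.

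Let $V_0$ be the smallest set that contains $\{0,1\}\cup A_1\cup A_2\cup A_3$ and is closed under halving even numbers and subtracting one from odd numbers. Then $|V|=O(N\log N)$. Let $r$ be the indicator function of block $1$. All balanced tied quadruples have $\Delta_{\mathbf x}r=0$, so they give equations on $K$.

Fix arbitrary elements $a_i\in V_i$ for $i=1,\dots,4$, and put

$$t_i(h)=h(i,a_i)-h(0,a_i),\qquad t=t_1+t_2-t_3-t_4.$$

The functional $t$ has the form required in Lemma 4, and $t(r)=1$.

Let $h\in K$. Within block $0$, the relations $2x+0=x+x$ and $x+0=(x-1)+1$ show by induction that $h(0,x)=x\,h(0,1)$. The tied quadruples $((i,a),(0,a_i),(i,a_i),(0,a))$ then give

$$h(i,a)=a\,h(0,1)+t_i(h)\qquad\text{for all }a\in V_i,\ i=1,\dots,4.$$

Suppose $b_1+b_2=b_3$ with $b_i\in A_i$. Then $\mathbf x=((1,b_1),(2,b_2),(3,b_3),(4,0))$ is tied and has $\Delta_{\mathbf x}r=1$. Hence $t(h)=\Delta_{\mathbf x}h\ge0$ on $K$.

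If there is no such solution, no mixed quadruple is tied. Then $-r\in K$, and $t(-r)<0$.

By Lemma 4, deciding dominance or membership in the front solves the 3SUM instance. The sample has $N\le s=O(N\log N)$, has values with $O(\log s)$ bits, and can be built in time $N(\log N)^{O(1)}$. An $O(s^{2-\varepsilon})$ algorithm would therefore contradict the conjecture. $\square$

### B.5 Proof of Theorem 5

Again we may assume $n=z=1$. Put $\nu=\langle A,b\rangle$.

*Step 1: a cone with a known interior point.* If $Ax=b$, $x\ge0$ is feasible, it has a basic solution. By Cramer's rule, each entry of that solution is at most $\prod(1+|a|)$, where the product runs over all entries $a$ of $A$ and $b$. So its entries sum to at most $2^\nu$.

Use variables $y=(y^+,y^-,y_0)$, where $y^+$ and $y^-$ have one entry per row of $A$ and $y_0$ is a scalar. Define the linear forms

$$g_j(y)=\big(A^{\mathsf T}(y^+-y^-)\big)_j+y_0,\qquad f(y)=b\cdot(y^+-y^-)+2^\nu y_0,$$

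and the cone $Y=\{y\ge0:\ g_j(y)\ge0\text{ for all }j\}$. By Farkas' lemma, $f\ge0$ on $Y$ if and only if some $x\ge0$ satisfies $Ax=b$ and $\sum_jx_j\le2^\nu$. This holds if and only if the original system is feasible.

*Step 2: building the forms by addition.* Write $g_j=g_j^+-g_j^-$ and $f=f^+-f^-$ by separating positive and negative coefficients. Compute the forms $g_j^\pm$ and $f^\pm$ from the coordinate forms as follows. Obtain each required multiple of a variable by doubling and adding along the binary expansion of its coefficient, and then take partial sums.

Let $\mathcal L$ consist of $0$, the coordinate forms, all forms arising in this computation, and the forms $g_j$. Then:

- $|\mathcal L|=O(\nu)$.
- Each member other than $0$ and the coordinate forms is a sum or difference of two earlier members.
- $Y=\{y:\ell(y)\ge0\text{ for all }\ell\in\mathcal L\}$.
- Every nonzero $\ell\in\mathcal L$ is positive at the all-ones vector $y^*$.

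*Step 3: the blueprint.* Identify forms with their coefficient vectors. Let $V_0=V_5=\{0\}$. For each $\ell\in\mathcal L$, put the vectors

$$(\ell,0,0),\qquad(0,\ell,0),\qquad(0,0,\ell),\qquad(\ell,\ell,-\ell)$$

into blocks $1,2,3,4$, respectively, and call the resulting points $[1,\ell],\dots,[4,\ell]$. Set $r[1,\ell]=\ell(y^*)$, and $r=0$ elsewhere.

The four directions are pairwise linearly independent. So every nontrivial balanced tied quadruple lies in one block, where it expresses an identity $\ell_1+\ell_2=\ell_3+\ell_4$. Each of these has $\Delta_{\mathbf x}r=0$.

Up to reordering within sides and exchanging sides, the mixed tied quadruples are exactly

$$\mathbf x_\ell=([1,\ell],[2,\ell],[3,\ell],[4,\ell]),\qquad\text{with }\Delta_{\mathbf x_\ell}r=\ell(y^*).$$

Hence they impose $\Delta_{\mathbf x_0}h=0$ and $\Delta_{\mathbf x_\ell}h\ge0$ for $\ell\ne0$.

Let $h\in K$. Define a vector $y^{(i)}$ by requiring

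$$h[i,\ell]=h[i,0]+\ell(y^{(i)})$$

for the coordinate forms $\ell$. By induction along the computation, the balanced equations extend this identity to all of $\mathcal L$. Put $y=y^{(1)}+y^{(2)}-y^{(3)}-y^{(4)}$. Using $\Delta_{\mathbf x_0}h=0$, we obtain

$$\Delta_{\mathbf x_\ell}h=\ell(y)\qquad\text{for all }\ell\in\mathcal L,\tag{8}$$

so $y\in Y$. Conversely, given $y\in Y$, the function with $h[1,\ell]=\ell(y)$ and $h=0$ elsewhere lies in $K$ and satisfies (8).

*Step 4: the comparison.* Let $t=\Delta_{\mathbf x_{f^+}}-\Delta_{\mathbf x_{f^-}}$. This functional has the form required in Lemma 4, and $t(r)=f(y^*)=2^\nu>0$. By (8), $t\ge0$ on $K$ exactly when $f\ge0$ on $Y$. Lemma 4 now gives the desired classifiers on $O(\nu)$ data sets.

The blueprint has $k=O(\nu)$, and $B$ and $\rho$ can be taken as powers of two with $O(\nu)$ bits. So the values have $O(\nu^2)$ bits. The coefficients of each form can be read from the binary digits of the input, and the values of $\iota$ are obtained from them by shifts, sums and products of integers. These operations require only logarithmic space.

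Linear feasibility is P-hard under logarithmic-space reductions [18] and lies in P [19]. Since Definition 1 has polynomially many constraints, empirical dominance is P-complete. Membership in the front also lies in P, and on our instances it is the complement of dominance by Lemma 4. As P is closed under complements, it is P-complete as well. $\square$
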